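\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cmd}{C_{\mathrm{md}}}
\newcommand{\Ccx}{C_{\mathrm{cx}}}
\newcommand{\Raux}{R_{\mathrm{aux}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tn}{\tilde{\nu}}

\begin{document}
\title{A Nonlinear Shannon Limit for Minimum Distance Decoding on an Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite memory Gaussian noise model of an optical fiber has unbounded capacity as the power grows. We show that the rates attainable with minimum distance decoding, or with any convex decision regions, are nevertheless bounded over all codes and all powers. If the peak signal-to-noise ratio $\rho$ is at least $60$ and the memory is $N$, their supremum is at most $\log(1+\rho)$ plus a term exponentially small in $N$, and at least $\log(1+\rho)-1/(2N+1)$ nats. When the cubic noise law is replaced by a power $\alpha>0$, these rates are bounded exactly when $\alpha>1$. At $\alpha=1$ they grow double logarithmically, and we find the exact coefficient.
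\end{abstract}

\section{Introduction}
Achievable rates for optical fiber are usually computed for a receiver that treats nonlinear interference as additive Gaussian noise. With Gaussian inputs these rates reach a maximum at a finite power, and the maximum is known as the nonlinear Shannon limit \cite{splett,mitra}. Despite its name, it is a lower bound. Secondini and Forestieri \cite{sf} showed that information rates can grow without bound in models used to derive it, and concluded that it is at most a limit on conventional detection. To establish even that, one needs a converse covering every code that a conventional receiver might be given.

The finite memory Gaussian noise model of Agrell, Alvarado, Durisi and Karlsson \cite{aadk} is a suitable setting, since its noise depends on the symbols actually sent. Shenoy and Sharma \cite{ss} compared it with an additive white complex Gaussian noise (AWCGN) auxiliary channel and obtained a closed-form rate that is constant at high power. They optimized the auxiliary variance, and found numerically that Gaussian mixture inputs change the rate by less than one percent. They suggested that other non-Gaussian or correlated inputs might do better. Their auxiliary channel corresponds to minimum distance decoding, so we ask: \emph{if this receiver is kept, how much can any transmitter gain?}

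This is a converse problem in mismatched decoding \cite{survey}. The classical results on minimum distance decoding \cite{lap,ls} concern Gaussian random codebooks. Upper bounds valid for all codes were found by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{kg} and by Somekh-Baruch \cite{sb}. They treat a memoryless channel with a given additive metric, and pass to a second channel on which the code must also work. We are not aware of an earlier bound for the fiber model that holds for all codes and is uniform in the power.

We also pass to a second channel, but obtain it from the convexity of the decision regions. A decoder with convex regions remains reliable when the noise is reduced in the convex order, and a suitable reduction erases almost every very strong symbol. This gives a finite limit for all channel parameters, which is asymptotically exact for long memory when the peak signal-to-noise ratio (SNR) is at least $60$. For the link in \cite{aadk,ss} with memory $50$, no transmitter gains even $0.015$ bit per symbol over \cite{ss}. The method is also asymptotically exact for a linear noise law, where the limit ceases to be finite.

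Section~\ref{prel} defines the channel and the receivers, and Section~\ref{main} states two theorems. These are proved in Sections~\ref{pf1} and \ref{pf2}. Section~\ref{num} evaluates the bounds and Section~\ref{concl} concludes. One scalar estimate is deferred to the Appendix.

\section{Preliminaries}\label{prel}
\subsection{Notations}
Logarithms are natural and vectors are boldface. The standard real normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$. We write $D(T\|f)$ for the relative entropy of the law of $T$ with respect to a density $f$. Mutual information will be bounded by the usual duality inequality (see \cite{lm}): for any $f$, $I(X;T)$ is at most the average over $x$ of $D(T\|f)$ given $X=x$.

For integrable random vectors, $\mathbf{V}\preceq\bG$ means that $\E F(\mathbf{V})\le\E F(\bG)$ for all real valued convex $F$. This is the convex order \cite{shaked}. It is transitive, and is preserved under sums and concatenations of independent vectors. By Jensen's inequality, $\E[\bG|B]\preceq\bG$ for any random variable $B$, and $t\bG\preceq\bG$ if $\E\bG=0$ and $0\le t\le1$.

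\subsection{Channel Model}
Let $N\ge0$ be the memory and $L=2N+1$. For $1\le i\le n$,
\begin{equation}
Y_i=X_i+Z_i\sqrt{\nu(S_i)},\qquad S_i=\frac1L\sum_{k=i-N}^{i+N}|X_k|^2,\qquad \nu(s)=\sigma_A^2+\eta s^\alpha. \label{chan}
\end{equation}
Here $\sigma_A^2,\eta,\alpha>0$, the $Z_i$ are i.i.d.\ $\CN(0,1)$ and independent of the input, and $X_k=0$ for $k\notin\{1,\dots,n\}$. The optical channel of \cite{aadk,ss} has $\alpha=3$. Codewords satisfy $\|\bx\|^2\le nP$. We denote by $\bG_\bx$ the Gaussian noise vector when $\bx$ is sent.

If only every $(N+1)$th position is used and the others are set to zero, the used positions form the memoryless channel
\begin{equation}
Y=X+Z\sqrt{\nu(|X|^2/L)}. \label{sparse}
\end{equation}

\subsection{Receivers}
Let $C(P)$ be the capacity under vanishing average error probability. Define $\Cmd(P)$ in the same way for the minimum Euclidean distance decoder, with ties counted as errors. Define $\Ccx(P)$ by allowing any decoder whose decision regions are disjoint convex Borel subsets of $\mathbb{C}^n$. Then
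\[
\Cmd(P)\le\Ccx(P)\le C(P).
\]

A \emph{Gaussian auxiliary channel} is a law $\overline W(\cdot|\bx)=\CN(\boldsymbol\mu(\bx),\boldsymbol\Sigma)$, where $\boldsymbol\mu$ is an arbitrary measurable map and the nonsingular covariance $\boldsymbol\Sigma$ does not depend on $\bx$. Decoders matched to such channels have convex regions, also when preceded by a fixed linear filter. For an input distribution $P_\bX$, put
\begin{equation}
\imath(\bx,\by)=-\log\int\frac{\overline W(\by|\bx')}{\overline W(\by|\bx)}\,dP_\bX(\bx'). \label{dens}
\end{equation}
The auxiliary channel lower bound \cite{arnold} states that $\E\,\imath(\bX,\bY)\le I(\bX;\bY)$, whatever the true channel. Let $\Raux(P)$ be the upper limit, as $n\to\infty$, of the supremum of $\frac1n\E\,\imath(\bX,\bY)$ over all Gaussian auxiliary channels and all inputs with $\E\|\bX\|^2\le nP$. It includes the rates of Gaussian mixture inputs and of correlated inputs with the auxiliary channel of \cite{ss}.

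\section{Limits on Minimum Distance Decoding}\label{main}
For $\alpha=3$ the ratio $P/\nu(P)$ is largest at $P_G^*=(\sigma_A^2/(2\eta))^{1/3}$. Define the peak SNR $\rho$ and a constant $c_N$ by
\[
\rho=\frac{2P_G^*}{3\sigma_A^2},\qquad c_N=\left(\frac{L^2}{(L+1)(L+2)}\right)^{1/3}\ge e^{-1/L}.
\]
For $P\ge c_NP_G^*$ the rate of \cite[Theorem 1]{ss} is $\log(1+c_N\rho)$.

\begin{theo}\label{th1}
Let $\alpha=3$ and $\bar\rho=\max\{\rho,60\}$. For every $N\ge0$ and every $P>0$,
\begin{equation}
\max\{\Ccx(P),\Raux(P)\}\le\log(1+\bar\rho)+\frac1L\log\left(1+36e^{-L/2}\right). \label{UB}
\end{equation}
For $P\ge c_NP_G^*$,
\begin{equation}
\min\{\Cmd(P),\Raux(P)\}\ge\log(1+c_N\rho)\ge\log(1+\rho)-\frac1L. \label{LB}
\end{equation}
On the other hand, $C(P)\to\infty$ as $P\to\infty$, for every $N$.
\end{theo}

The new part is (\ref{UB}). The other two statements follow by standard arguments. For $\rho\ge60$, the theorem shows that $\Cmd$, $\Ccx$ and $\Raux$ tend to $\log(1+\rho)$ as $N\to\infty$, uniformly in $P\ge P_G^*$. No such uniform statement can hold for $C$.

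We have not optimized the number $60$, but $\bar\rho$ cannot be replaced by $\rho$ in general. Antipodal symbols of energy $LP_G^*$ turn (\ref{sparse}) into a binary input AWCGN channel of SNR $L\rho$, on which minimum distance decoding is optimal. For $\rho=L^{-2}$ and $N\to\infty$, this gives the rate $(2+o(1))\rho$.

\subsection{Dependence on the Noise Law}
Since the decoder ignores the noise variance, one might expect its rate to be bounded whenever $P/\nu(P)$ is bounded. This fails at $\alpha=1$. Note that $\Phi(\tau)/\phi(\tau)=\int_0^\infty e^{\tau u-u^2/2}du$ increases strictly from $0$ to $\infty$ on the real line.

\begin{theo}\label{th2}
Fix $N\ge0$ and $\sigma_A^2,\eta,\alpha>0$. Each of $\Cmd(P)$ and $\Ccx(P)$ is bounded in $P$ if and only if $\alpha>1$. For $\alpha=1$,
\begin{equation}
\lim_{P\to\infty}\frac{\Cmd(P)}{\log\log P}=\lim_{P\to\infty}\frac{\Ccx(P)}{\log\log P}=\frac{Q(\tau)}{N+1},\qquad\text{where }\ \frac{\Phi(\tau)}{\phi(\tau)}=\sqrt{\frac{\eta}{2L}}. \label{pre}
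\end{equation}
\end{theo}

For $\alpha=1$ and $N=0$, (\ref{chan}) is the memoryless Rician fading channel, whose capacity is $\log\log P+O(1)$ \cite{lm}. With the best codes, minimum distance decoding thus retains asymptotically the fraction $Q(\tau)$ of that capacity. For example, the fraction is $1/2$ when $\eta=\pi$.

\section{Proof of Theorem \ref{th1}}\label{pf1}
We begin with an upper bound that holds for every $\alpha$. Given $0<\theta<1$, call a channel $\bx\mapsto\bT$ a \emph{$\theta$-contraction} if $\bT-\bx\preceq\theta\bG_\bx$ for every $\bx$. Although its noise is smaller, such a channel may carry much less information than (\ref{chan}).

We use an inequality of Landau and Shepp \cite{landau}. If $\bG$ is a nondegenerate centered Gaussian vector, $\mathcal K$ is convex and $\Pr(\bG\notin\mathcal K)\le Q(u)$ with $u>0$, then
\begin{equation}
\Pr(\bG\notin t\mathcal K)\le Q(tu)\qquad\text{for all }t\ge1. \label{LS}
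\end{equation}

\begin{lem}[Contracted Channel Upper Bound]\label{ccub}
Fix $0<\theta<1$.
\begin{enumerate}
\item If a code with convex decision regions has average error probability $P_e$ on (\ref{chan}), then the same code and decoder have average error probability at most $(7+\frac{\theta}{1-\theta})P_e$ on every $\theta$-contraction.
\item Suppose that for each $n$ and each input with $\E\|\bX\|^2\le nP$, some $\theta$-contraction has $I(\bX;\bT)\le nR+o(n)$, where the $o(n)$ term does not depend on the input. Then $\Ccx(P)\le R$ and $\Raux(P)\le R$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider a codeword $\bx$ with decision region $\bx+\mathcal K$ and error probability $\delta$. If $\delta>1/7$, the new error probability is trivially at most $7\delta$. If $\delta=0$, then $\mathcal K=\mathbb{C}^n$. In the remaining case $\delta=Q(u)$ with $u\ge1$. The origin is interior to $\mathcal K$, since otherwise $\mathcal K$ would lie in a half space of probability $1/2$. Hence the gauge $\omega(\mathbf z)=\inf\{t>0:\mathbf z\in t\mathcal K\}$ is finite, convex and positively homogeneous, and $\omega\ge1$ outside $\mathcal K$. By (\ref{LS}) and the inequality $Q(u+v)\le e^{-uv}Q(u)$ for $v\geq0$,
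\[
\E(\omega(\bG_\bx)-1)^+\le\int_1^\infty Q(tu)\,dt\le\frac{Q(u)}{u^2}\le\delta.
\]
The function $(\omega-1)^+$ is convex. Markov's inequality and the convex order therefore give
\[
\Pr(\bT-\bx\notin\mathcal K)\le\frac{\E\left(\omega((\bT-\bx)/\theta)-1\right)^+}{1/\theta-1}\le\frac{\theta}{1-\theta}\,\delta.
\]
Averaging over the codewords proves the first part.

The bound on $\Ccx$ follows from the first part and Fano's inequality, with $\bX$ uniform on the codebook. For $\Raux$, the ratio in (\ref{dens}) is the exponential of a real affine function of $\by$. So $\imath(\bx,\cdot)$ is concave, by H\"older's inequality. Since $\bT-\bx\preceq\bG_\bx$, we get
\[
\E\,\imath(\bX,\bY)\le\E\,\imath(\bX,\bT)\le I(\bX;\bT),
\]
where the last step is the auxiliary channel lower bound for the contraction.
\end{proof}

\subsection{Turning Noise into Erasures}
For $\bx\in\mathbb{C}^m$ and $0<\epsilon\le1$, let $\mathbf F=B\bx/\epsilon$, where $B$ is Bernoulli with mean $\epsilon$. We call $\mathbf F$ the \emph{$\epsilon$-thinning} of $\bx$. Every thinning of the zero vector is taken to be zero.

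\begin{lem}\label{thin}
Let $v>0$. If $\epsilon=Q(\tau)$ and $\|\bx\|\Phi(\tau)/\phi(\tau)\le\sqrt{v/2}$, then $\mathbf F-\bx\preceq\CN(0,v\mathbf I)$. The same conclusion holds for $\epsilon=\min\{1,\|\bx\|\sqrt{\pi/v}\}$.
\end{lem}
\begin{proof}
The cases $\bx=0$ and $\epsilon=1$ are trivial. Otherwise let $\bG\sim\CN(0,v\mathbf I)$, and let $B$ indicate that its real component along $\bx/\|\bx\|$ exceeds $\tau\sqrt{v/2}$. Then
\[
\E[\bG|B]=\sqrt{v/2}\;\frac{\phi(\tau)}{\Phi(\tau)}\left(\frac B\epsilon-1\right)\frac{\bx}{\|\bx\|}.
\]
Thus $\mathbf F-\bx=t\,\E[\bG|B]$ with $0\le t\le1$, which proves the first claim. The function $\phi(Q^{-1}(\epsilon))$ is concave, vanishes at $0$ and $1$, and equals $1/\sqrt{2\pi}$ at $1/2$. It is therefore at least $\sqrt{2/\pi}\,\epsilon(1-\epsilon)$. Hence $\Phi(\tau)/\phi(\tau)\le\sqrt{\pi/2}/\epsilon$, and the second claim follows.
\end{proof}

Thinned symbols will be compared with the density $g_a(y)=a/(\pi(a+|y|^2)^2)$ on $\mathbb{C}$. Let $T=F+\sqrt vZ$, where $F$ is the $\epsilon$-thinning of $x\in\mathbb{C}$, $Z\sim\CN(0,1)$ is independent of $F$, and $0<v\le a$. The differential entropy of $T$ is at least $\log(\pi ev)$. Applying Jensen's inequality given $F$, we obtain
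\begin{align}
D(T\|g_a)&\le\log\frac av-1+2\,\E\log\left(2+\frac{|F|^2}{a}\right) \label{heavy1}\\
&=\log\frac{4a}{v}-1+2\epsilon\log\left(1+\frac{|x|^2}{2a\epsilon^2}\right). \label{heavy2}
\end{align}

\subsection{The Upper Bound}
Rescale inputs and outputs so that $P_G^*=1$. Then $\nu(s)=w(s)/\rho$ with $w(s)=(2+s^3)/3$. Fix $\lambda>\bar\rho$ and take $\theta^2=\rho/\lambda$. The coordinates of $\theta\bG_\bx$ are independent, with variances $\tn(S_i)$, where $\tn=w/\lambda$.

Let $\psi(z)=z-1-\log z$ for $0<z\le1$, and $\psi(z)=0$ for $z>1$. For $v>0$, the choice $T\sim\CN(x,\min\{\tn(s),v\})$ satisfies $T-x\preceq\CN(0,\tn(s))$ and
\begin{equation}
D(T\|\CN(0,v))=\frac{|x|^2}{v}+\psi\left(\frac{\tn(s)}{v}\right). \label{gauss}
\end{equation}
Put $U=\log(1+\lambda)$, $q=1+1/\lambda$ and $\beta(s)=\psi(\tn(s)/q)$. The function $\beta$ is nonnegative and nonincreasing. The next two lemmas handle windows of low and of high energy.

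\begin{lem}\label{low}
For $0\le s\le3.5$ we have $s/q+\beta(s)\le U$.
\end{lem}
\begin{proof}
In this range $\tn(s)/q=w(s)/(\lambda+1)<1$, so the claim reads
\[
1+\log w(s)-\frac{\lambda s+w(s)}{\lambda+1}\ge0.
\]
Since $w(s)\ge s$, the left side is nondecreasing in $\lambda$, and it suffices to take $\lambda=60$. Its derivative in $s$ is then $(-s^5-60s^3+181s^2-120)/(183w(s))$. By Descartes' rule the numerator has at most two positive roots, and it changes from negative to positive at $s=1$. So the minimum over $[0,3.5]$ is at $s=1$ or $s=3.5$. The values there are $0$ and $0.017\ldots$, respectively.
\end{proof}

\begin{lem}\label{high}
There are densities $f_1,\dots,f_6$ on $\mathbb{C}$ and a partition of $[0,\infty)$ into intervals $\mathcal I_1,\dots,\mathcal I_6$ with the following property. Let $b\in\mathcal I_k$, $s\ge b$, $s'\ge\max\{b,3.5\}$ and $x\in\mathbb{C}$. Then there is a $T$ with $T-x\preceq\CN(0,\tn(s))$ and
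\begin{equation}
D(T\|f_k)\le U-\frac32+\frac{|x|^2}{2b}+\beta(s)-\beta(s'). \label{hot}
\end{equation}
If $b=0$, we require $x=0$ and read $|x|^2/b$ as $0$.
\end{lem}

The proof, which gives $T$ explicitly, is in the Appendix.

We now build the contraction. Choose a residue $d$ modulo $L$, and consider the windows $\mathcal W_j=\{j-N,\dots,j+N\}$ with $j\equiv d$ and $1-N\le j\le n+N$. There are at most $n/L+2$ of them. They are disjoint and cover $\{1,\dots,n\}$. Given $\bx$, we choose independent outputs $T_i$ at all positions of these windows as follows.

If $S_j\le3.5$, use (\ref{gauss}) with $s=S_i$ and $v=q$ throughout $\mathcal W_j$. Let $f_0$ be the density of $\CN(0,q\mathbf I_L)$. By Lemma~\ref{low},
\begin{equation}
D(\bT_{\mathcal W_j}\|f_0)=\frac{LS_j}{q}+\sum_{i\in\mathcal W_j}\beta(S_i)\le LU+\Delta_j,\qquad \Delta_j:=\sum_{i\in\mathcal W_j}\bigl(\beta(S_i)-\beta(S_j)\bigr). \label{w1}
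\end{equation}

If $S_j>3.5$, split $\mathcal W_j$ into its first $N+1$ and its last $N$ positions. Suppose one of these halves has energy $Lb$. Any two of its positions are at most $N$ apart, so $S_i\ge b$ at each of them. Also $S_j\ge b$. We may thus apply Lemma~\ref{high} on this half with $s=S_i$ and $s'=S_j$. The terms $|x_i|^2/(2b)$ sum to at most $L/2$ over each half. Consequently,
\begin{equation}
D(\bT_{\mathcal W_j}\|f_{kl})\le LU-\frac L2+\Delta_j \label{w2}
\end{equation}
for some $k,l\in\{1,\dots,6\}$, where $f_{kl}$ is the product density with factors $f_k$ on the first half and $f_l$ on the second.

Let $M=1+36e^{-L/2}$ and $f=\bigl(f_0+e^{-L/2}\sum_{k,l}f_{kl}\bigr)/M$. This density does not depend on $\bx$. By (\ref{w1}) and (\ref{w2}), every window satisfies $D(\bT_{\mathcal W_j}\|f)\le LU+\log M+\Delta_j$. The channel $\bx\mapsto\bT=(T_1,\dots,T_n)$ is a $\theta$-contraction, and the duality inequality gives
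\[
I(\bX;\bT)\le\left(\frac nL+2\right)(LU+\log M)+\E\sum_{j\equiv d}\Delta_j.
\]

It remains to choose $d$. In the sum of $\Delta_j$ over all $j\in[1-N,n+N]$, the terms with $i$ in the same range cancel in pairs. There remain $N(N+1)\le NL$ terms, each at most $\beta(0)$. So for each input distribution, some $d$ has $\E\sum_{j\equiv d}\Delta_j\le N\beta(0)$. Lemma~\ref{ccub} now applies with $R=U+(\log M)/L$. Letting $\lambda\downarrow\bar\rho$ proves (\ref{UB}).

\subsection{The Lower Bounds}
We return to the original units. As in \cite{ss}, take i.i.d.\ $\CN(0,P')$ inputs with $P'<c_NP_G^*$, and the AWCGN auxiliary channel of variance $v=\sigma_A^2+\eta(P'/c_N)^3$. Away from the ends of the block, $v=\E\,\nu(S_i)$. The pairs $(X_i,Y_i)$ are $2N$-dependent, so $\|\bY-\bX\|^2/n\to v$ and $\|\bY\|^2/n\to P'+v$ in mean square. It follows that $\imath(\bX,\bY)/n\to\log(1+P'/v)$ in mean square, which bounds $\Raux$ from below.

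An independent codeword $\bX'$ at least as close to $\bY$ as $\bX$ has $\imath(\bX',\bY)\ge\imath(\bX,\bY)$. Moreover, $\E\,e^{\imath(\bX',\by)}=1$ for every $\by$. By Markov's inequality and the union bound, random codes of any rate below $\log(1+P'/v)$ are reliable under minimum distance decoding. We delete the vanishing fraction of codewords that violate the power constraint. Letting $P'\uparrow c_NP_G^*$ gives (\ref{LB}).

Finally, use the amplitudes $A,A^2,\dots,A^K$ on (\ref{sparse}), a discrete form of the log-uniform input of \cite{lm}. When $A^k$ is sent, $\log|Y|/\log A\to3k$ in probability as $A\to\infty$. Hence $\lim_{P\to\infty}C(P)\ge(\log K)/(N+1)$ for every $K$. This completes the proof of Theorem~\ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{pf2}
\subsection{The Case $\alpha>1$}
Take $\theta^2=1/2$ and $a=\sigma_A^2/2$. Then $\theta^2\nu(S_i)\ge a+\eta(|x_i|^2/L)^\alpha/2$. Let $F_i$ be independent $\epsilon_i$-thinnings of the $x_i$, with
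\[
\epsilon_i=\min\left\{1,\sqrt{2\pi L^\alpha/\eta}\,|x_i|^{1-\alpha}\right\}.
\]
By Lemma~\ref{thin}, $T_i=F_i+\sqrt aZ_i$ defines a $\theta$-contraction. As $|x_i|\to\infty$, the last term of (\ref{heavy2}) is $O(|x_i|^{1-\alpha}\log|x_i|)$. So $D(T_i\|g_a)$ is bounded uniformly in $x_i$, and Lemma~\ref{ccub} bounds $\Ccx(P)$ uniformly in $P$.

\subsection{Converse for $\alpha=1$}
Write $\kappa=\eta/L$ and $m=N+1$, and let $\tau$ be as in (\ref{pre}). Fix $\tau'<\tau$, and put $\epsilon=Q(\tau')$ and $\kappa'=2(\Phi(\tau')/\phi(\tau'))^2<\kappa$. Choose $\theta<1$ such that $\gamma=\min\{\theta^2\sigma_A^2,\theta^2\kappa-\kappa'\}$ is positive.

Divide the input into blocks of length $m$, padding the last with zeros. At every position of a block $\bx\in\mathbb{C}^m$,
\[
\theta^2\nu(S_i)\ge\kappa'\|\bx\|^2+\gamma(1+\|\bx\|^2).
\]
Independently for each block, let the output be $B\bT'$, where $B$ is Bernoulli with mean $\epsilon$ and
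\[
\bT'=\bx/\epsilon+\sqrt{\gamma(1+\|\bx\|^2)}\,\mathbf Z,\qquad \mathbf Z\sim\CN(0,\mathbf I_m)\text{ independent of }B.
\]
Conditioning on $B$ shows that $B\bT'-\bx\preceq(B/\epsilon-1)\bx+\sqrt{\gamma(1+\|\bx\|^2)}\,\mathbf Z$. By Lemma~\ref{thin} with $v=\kappa'\|\bx\|^2$, we therefore have a $\theta$-contraction. It is memoryless across blocks, and a block $\bX$ contributes at most $\epsilon I(\bX;\bT')$ to the mutual information.

Let $J=\lfloor\log(1+\|\bX\|^2)\rfloor$. Given $J$, each coordinate of $\bT'$ has second moment at most $e^{J+1}(\epsilon^{-2}+\gamma)$ and noise variance at least $\gamma e^J$. Also $H(J)\le1+\log(1+\E J)$, by comparison with the geometric distribution. Thus
\[
I(\bX;\bT')\le H(J)+I(\bX;\bT'|J)\le1+\log\bigl(1+\log(1+\E\|\bX\|^2)\bigr)+m\log\frac{e(\epsilon^{-2}+\gamma)}{\gamma}.
\]
The right side is concave and increasing in $\E\|\bX\|^2$, whose average over the blocks is at most $mP$. Lemma~\ref{ccub} gives $\Ccx(P)\le(\epsilon/m)\log\log P+O(1)$. Dividing by $\log\log P$, and letting $P\to\infty$ and then $\tau'\uparrow\tau$, proves the upper bound in (\ref{pre}).

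\subsection{Achievability for $\alpha=1$}
We use (\ref{sparse}) with a layered code, in the spirit of superposition coding for mismatched decoders \cite{survey}. Let $p=Q(\tau)$ and fix $0<p'<p$. The code has $K\ell$ used positions.

For each set $\mathcal R$ of $k\ell$ such positions, fix a maximal family $\mathcal F(\mathcal R)$ of $\ell$-element subsets whose pairwise intersections have fewer than $p'\ell$ elements. A uniformly random $\ell$-subset meets a given one in at least $j=\lceil p'\ell\rceil$ elements with probability at most $\binom{\ell}{j}k^{-j}$. By maximality, $|\mathcal F(\mathcal R)|\ge k^{p'\ell}2^{-\ell}$.

To form a codeword, let $\mathcal R_K$ be the set of all used positions. For $k=K,\dots,1$, choose $\mathcal A_k\in\mathcal F(\mathcal R_k)$, set $x_i=A^k$ on $\mathcal A_k$, and put $\mathcal R_{k-1}=\mathcal R_k\setminus\mathcal A_k$. The constant $A\ge2$ is fixed below. There are at least $(K!)^{p'\ell}2^{-K\ell}$ codewords, so the rate is at least $(p'\log K-2)/(N+1)$.

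Let $V$ be real normal with mean $1$ and variance $\kappa/2$, and let $t=1+\tau\sqrt{\kappa/2}$. The equation defining $\tau$ says that $\E[V1\{V\le t\}]=0$. Hence $\E(t-V)^+=t(1-p)$, and in particular $t>0$. Put $\delta=t(p-p')/2$ and $c=2+\sqrt\kappa$.

The variables $V_i=\mathrm{Re}\,Y_i/x_i$ are independent and normal. On $\mathcal A_k$ they have mean $1$ and variance $(\kappa+\sigma_A^2A^{-2k})/2$. We can thus fix $A>\max\{2,4c/\delta\}$, independently of $K$, so that $\E(t-V_i)^+<t(1-p)+\delta$ and $\E|V_i|<c$ for all $i$. As $\ell\to\infty$, with probability tending to one uniformly over the codewords,
\begin{equation}
\sum_{i\in\mathcal A_k}(t-V_i)^+\le\ell\bigl(t(1-p)+\delta\bigr)\quad\text{and}\quad\sum_{i\in\mathcal A_k}|V_i|\le c\ell,\qquad k=1,\dots,K. \label{typ}
\end{equation}

We claim that (\ref{typ}) forces a correct decision. Let $\bx'$ be another codeword, and let $k$ be the largest index with $\mathcal A_k'\ne\mathcal A_k$. The set $\mathcal J=\mathcal A_k\setminus\mathcal A_k'$ has at least $(1-p')\ell$ elements, so
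\[
\sum_{i\in\mathcal J}V_i\ge t|\mathcal J|-\sum_{i\in\mathcal A_k}(t-V_i)^+\ge\delta\ell.
\]
The two codewords agree outside $\mathcal R_k$. On $\mathcal R_k$, each coordinate of $\bx-\bx'$ differs from that of $A^k(1_{\mathcal A_k}-1_{\mathcal A_k'})$ by at most $A^{k-1}$. Further, $\mathcal A'_k\setminus\mathcal A_k\subset\mathcal R_{k-1}$, and (\ref{typ}) gives $\sum_{i\in\mathcal R_j}|\mathrm{Re}\,Y_i|\le2c\ell A^j$ for every $j$. Therefore
\[
\sum_i(x_i-x_i')\,\mathrm{Re}\,Y_i\ge\delta\ell A^{2k}-A^k\cdot2c\ell A^{k-1}-A^{k-1}\cdot2c\ell A^k=\ell A^{2k}\left(\delta-\frac{4c}{A}\right)>0.
\]
All codewords have the same energy, so $\bY$ is strictly closer to $\bx$ than to $\bx'$, as claimed.

The power constraint holds with $K=\lfloor\log P/(2\log A)\rfloor$. Letting $P\to\infty$ and then $p'\uparrow p$ proves (\ref{pre}).

\subsection{The Case $\alpha<1$}
Here $\sigma_A^2+\eta s^\alpha\le\sigma_A^2+\eta+\eta s$. The channel is thus a $2^{-1/2}$-contraction of the channel with noise law $2(\sigma_A^2+\eta)+2\eta s$. By the first part of Lemma~\ref{ccub}, the codes just constructed for that channel remain reliable under minimum distance decoding. Hence $\Cmd(P)\to\infty$, which completes the proof of Theorem~\ref{th2}.

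\section{Numerical Results}\label{num}
The link studied in \cite{aadk,ss} has $\eta=7244\ \mathrm{W}^{-2}$ and $\sigma_A^2=4.1\times10^{-6}$ W. This gives $P_G^*\approx0.657$ mW, $\rho\approx106.75$ and $\log_2(1+\rho)\approx6.7516$. Table~\ref{tab} evaluates Theorem~\ref{th1}. For every $P\ge P_G^*$, each of $\Cmd(P)$, $\Ccx(P)$ and $\Raux(P)$ lies between the two rows.

\begin{table}[h]
\centering
\caption{Bounds in bits per symbol, rounded outwards}\label{tab}
\begin{tabular}{l|ccccc}
Memory $N$ & 1 & 2 & 5 & 10 & 50\\\hline
Rate of \cite{ss} & 6.371 & 6.504 & 6.630 & 6.686 & 6.737\\
Upper bound (\ref{UB}) & 7.810 & 7.149 & 6.770 & 6.752 & 6.752
\end{tabular}
\end{table}

The memory of this link is estimated in \cite{aadk} to be $N=50$. At that value, shaping, correlation and unlimited power together can add less than $0.015$ bit to the rate of i.i.d.\ Gaussian inputs with these receivers. For $N=1$ and $N=2$ the two bounds remain far apart.

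\section{Conclusion}\label{concl}
On the finite memory optical channel, decoders with convex decision regions have a finite rate limit over all codes and powers. For peak SNR at least $60$, this limit tends to the usual nonlinear Shannon limit as the memory grows. A substantial gain in that regime requires nonconvex regions, such as those produced by a metric with codeword dependent variance or by nonlinear processing of the output. We have not determined the exact limit at fixed memory or at low peak SNR.

\appendix[Proof of Lemma \ref{high}]
Let $(b_1,\dots,b_5)=(3.5,\,4.4,\,8,\,50,\,1000)$ and $a=1000$. Take $\mathcal I_1=[0,b_1]$, $\mathcal I_k=(b_{k-1},b_k]$ for $2\le k\le5$, and $\mathcal I_6=(a,\infty)$. Let $f_k$ be the density of $\CN(0,2b_k)$ for $k\le5$, and let $f_6=g_a$. Write $r=|x|^2/b$.

The derivative of $\psi(z)$ with respect to $\log z$ is $-(1-z)^+$. Hence, for $v\ge q$, both $\psi(\tn(s)/v)-\beta(s)$ and $\log^+(v/\tn(s))-\beta(s)$ are nonincreasing in $s$, and the former is at most $\log(v/q)$. Since $s,s'\ge b$, it follows that
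\begin{align}
\psi(\tn(s)/v)&\le\psi(\tn(b)/v)+\beta(s)-\beta(s'), \label{m1}\\
\log^+(v/\tn(s))&\le\log^+(v/\tn(b))+\beta(s)-\beta(s'). \label{m2}
\end{align}

\emph{Case $k=1$.} Use (\ref{gauss}) with $v=7$. Then $D(T\|f_1)\le r/2+\beta(s)+\log7$. As $w(3.5)=14.958\ldots$ and $\lambda>60$,
\[
\log7+\beta(s')\le\log7+\beta(3.5)\le U-1+\frac{w(3.5)}{61}-\log\frac{w(3.5)}{7}<U-1.51.
\]
This gives (\ref{hot}).

\emph{Case $2\le k\le5$.} Use (\ref{gauss}) with $v=2b_k$, so that $|x|^2/v\le r/2$. The four ratios $w(b_{k-1})/(2b_k)$ exceed $1.699$, $1.81$, $1.71$ and $20$, respectively. Thus
\[
\psi(\tn(b)/v)\le\psi(1.699/\lambda)\le\log\lambda-1+\frac{1.699}{60}-\log1.699<U-1.501,
\]
and (\ref{m1}) gives (\ref{hot}).

\emph{Case $k=6$ and $\tn(b)\le2a$.} Take $T\sim\CN(x,\min\{\tn(s)/2,a\})$. By (\ref{heavy1}) with $F=x$, and (\ref{m2}) with $v=2a$,
\[
D(T\|g_a)\le\log\frac{2a}{\tn(b)}-1+2\log\left(2+\frac{|x|^2}{a}\right)+\beta(s)-\beta(s').
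\]
We have $\tn(b)\ge b^3/(3\lambda)$, $2+|x|^2/a\le(b/a)(2+r)$ and $2\log(2+r)\le2+r/2$. The first three terms therefore sum to at most $\log(6\lambda/(ab))+1+r/2$. Since $ab>10^6$, (\ref{hot}) follows.

\emph{Case $k=6$ and $\tn(b)>2a$.} Here $\beta(s)=\beta(s')=0$. Take $T=F+\sqrt aZ$, where $F$ is the $\epsilon$-thinning of $x$ with $\epsilon=\min\{1,|x|\sqrt{2\pi/\tn(b)}\}$. Lemma~\ref{thin} gives $F-x\preceq\CN(0,\tn(b)/2)$. As $\tn(b)/2+a\le\tn(s)$, we have $T-x\preceq\CN(0,\tn(s))$.

Put $\zeta=(|x|^2\epsilon/(2a))^{1/3}$. For $x\ne0$, concavity of the logarithm gives
\[
\epsilon\log\left(1+\zeta^3/\epsilon^3\right)\le3\epsilon\log(1+\zeta/\epsilon)\le3\log(1+\zeta).
\]
So $D(T\|g_a)\le\log4-1+6\log(1+\zeta)$ by (\ref{heavy2}), and the same holds for $x=0$ by (\ref{heavy1}). From $\epsilon^2\le6\pi\lambda|x|^2/b^3$ we get $\zeta^6\le3\pi\lambda r^3/(2a^2)$, and hence $\zeta\le\lambda^{1/6}\sqrt r/6$. Using $\log z\le z-1$, $6\lambda^{-1/6}<3.04$ and $\sqrt r\le(1+r)/2$,
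\[
6\log(1+\zeta)\le\log\lambda+6\log\left(\lambda^{-1/6}+\frac{\sqrt r}{6}\right)\le\log\lambda-2.46+\frac r2.
\]
Thus $D(T\|g_a)\le U-2+r/2$, which implies (\ref{hot}). \qed

\end{document}
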